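# Extremes of isotropic random matrices: how far the intermediate deviation regime is universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacroix-A-Chez-Toine, Grabsch, Majumdar and Schehr found an intermediate deviation function (IDF) for the spectral radius of complex Ginibre matrices, shared by a large class of radial Coulomb gases. We determine how far this universality extends among the complex matrices $U\,\mathrm{diag}(\sqrt{a_1},\dots,\sqrt{a_N})\,V$, with $U,V$ independent Haar unitaries and deterministic $a_i\ge0$ of mean one. Put $S^2=\sum_i(a_i-1)^2$ and assume $1\ll S\ll N$. We prove that the Ginibre IDF holds on the scale $S/N$ if and only if $\max_i a_i=o(S)$. We also find all the IDFs that arise along subsequences when this condition fails. They form a continuum, given by one variational formula. Each has an exponential right tail and is strictly larger than the corresponding expression for independent variables. For a single large singular value we obtain a closed form in terms of the dilogarithm.

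## 1 Introduction and the main results

Let $r_{\max}$ be the largest modulus of the eigenvalues of an $N\times N$ random matrix, and let $Q_N(w)=\Pr(r_{\max}\le w)$. For complex Ginibre matrices, $r_{\max}$ has Gumbel fluctuations [2] and left large deviations of speed $N^2$ [3]. The authors of [1] identified the regime that lies between the two:

$$-\frac{\Delta_N}{r_{\rm edge}}\ln Q_N(r_{\rm edge}+y\Delta_N)\to\phi_I(y)=-\int_0^\infty\ln\Big(\tfrac12\operatorname{erfc}(-y-v)\Big)dv,\tag{1}$$

with $r_{\rm edge}=1$ and $\Delta_N=(2N)^{-1/2}$. They derived the same IDF for radial determinantal Coulomb gases with a regular soft edge. For truncated unitary matrices they found another IDF, of speed $N$, and for the spherical ensemble they found none.

Their computation rests on Kostlan's observation [4] that the moduli in these models are distributed as a set of independent variables. The same structure has since given intermediate deviations for counting statistics [5, 6] and sharp right tails for $r_{\max}$ [7].

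The three matrix models of [1] have a second property in common. They are *isotropic*: their laws are invariant under left and right multiplication by unitary matrices. Every isotropic ensemble is a mixture of the ensembles

$$M=U\,\mathrm{diag}(\sqrt{a_1},\dots,\sqrt{a_N})\,V,\qquad a_1\ge\dots\ge a_N\ge0,$$

where $U,V$ are independent Haar unitaries and the $a_i$ are deterministic and may depend on $N$. Under suitable assumptions the spectrum of $M$ fills a single ring [8], and $r_{\max}$ approaches $r_{\rm edge}=(N^{-1}\sum_i a_i)^{1/2}$ [9]. Exact eigenvalue densities are given in [10], and rank-one models are studied in [11]. In general the moduli are no longer independent. We know of no published IDF for this model with general singular values.

### 1.1 General singular values

We normalize $r_{\rm edge}=1$ and set

$$S=\Big(\sum_{i=1}^N(a_i-1)^2\Big)^{1/2},\qquad \delta=\frac SN .$$

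Our standing assumption is

$$S\to\infty,\qquad \delta\to0.\tag{H}$$

Ginibre matrices typically have $\delta\approx N^{-1/2}$. The other two models of [1] sit at the two ends excluded by (H): $S$ is bounded for the truncations, and $\delta$ is of order one for the spherical ensemble.

All limits below may be taken along a subsequence. After extracting one, we may suppose that

$$\frac{a_i-1}{S}\to\alpha_i\quad\text{for each fixed } i.\tag{A}$$

Then $\alpha_1\ge\alpha_2\ge\dots\ge0$ and $\sum_i\alpha_i^2\le1$. We call the nonzero $\alpha_i$ *spikes*, and put $\gamma=(1-\sum_i\alpha_i^2)^{1/2}$.

Let $g$ be a standard real Gaussian and $E_1,E_2,\dots$ exponential variables of mean one, all independent. For $u\ge0$ define

$$\alpha_i(u)=\frac{\alpha_i}{1+u\alpha_i},\qquad \xi_i(u)=\alpha_i(u)(E_i-1),\qquad X_u=\gamma g-\gamma^2u+\sum_i\big(\alpha_i(u)E_i-\alpha_i\big).$$

The series converges because $0\le\alpha_i-\alpha_i(u)\le u\alpha_i^2$. The law of $X_u$ is that of $X_0$ tilted by $e^{-uX_0}$. The densities of the variables $X_0$ are Pólya frequency functions, familiar from the theory of infinite unitarily invariant Hermitian matrices [12].

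Set

$$\Lambda_y(\theta)=\int_0^\infty\ln\mathbb E\big[e^{\theta\cdot\xi(u)};\,X_u\le y\big]\,du,\qquad \phi_\alpha(y)=-\inf_\theta\Lambda_y(\theta),\tag{2}$$

where $\theta$ runs over the finitely supported real sequences. Finally, let $y_\alpha=-\sum_i\alpha_i$ if $\gamma=0$, and $y_\alpha=-\infty$ otherwise.

**Theorem 1.** *Under (H) and (A), for every real $y$,*

$$-\delta\ln Q_N\big(e^{\delta y/2}\big)\to\phi_\alpha(y).$$

*The limit is $+\infty$ for $y\le y_\alpha$. On $(y_\alpha,\infty)$ it is finite, positive, convex and non-increasing, and the convergence is locally uniform. Every non-increasing sequence $\alpha\ge0$ with $\sum_i\alpha_i^2\le1$ occurs, with $\delta$ asymptotic to any prescribed sequence satisfying $1/N\ll\delta\ll1$.*

### 1.2 The Ginibre-like case

Without spikes, (2) reduces to (1). This gives the exact range of universality under (H).

**Theorem 2.** *Assume (H), and take $r_{\rm edge}=1$, $\Delta_N=\delta/\sqrt2$. Then (1) holds for all $y$ if and only if $a_1/S\to0$.*

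The singular values need not be bounded or have a limiting distribution. Random singular values can be handled by conditioning, as we show in section 4 for sums of Haar unitaries.

### 1.3 The spiked case

Inserting the laws of the $X_u$ in the product formula of [1] would give $-\Lambda_y(0)$. As soon as there is a spike, this is only a lower bound.

**Theorem 3.** *Let $\alpha_1>0$.*

*(i) For every $y>y_\alpha$, $\ \phi_\alpha(y)>-\int_0^\infty\ln\Pr(X_u\le y)\,du$.*

*(ii) As $y\to+\infty$, $\ \ln\phi_\alpha(y)\sim-y/\alpha_1$.*

*(iii) For $\alpha=(1,0,0,\dots)$ and $y>-1$,*

$$\phi_\alpha(y)=\frac{\pi^2/6-\mathrm{Li}_2(\mu)}{1+y}-1+\mu,\qquad\text{where }\mu<1\text{ solves }\int_0^{1+y}e^{-\mu s}ds=1.\tag{3}$$

For example, let $M=U\,\mathrm{diag}(\sqrt{1+b},1,\dots,1)$ with $1\ll b\ll N$. After normalization, (3) at $y=0$ gives

$$\Pr\Big(r_{\max}^2\le1+\frac bN\Big)=\exp\Big[-\Big(\frac{\pi^2}6-1+o(1)\Big)\frac Nb\Big].$$

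The constant is about $0.645$, whereas the expression in (i) equals $\mathrm{Li}_2(1/e)\approx0.409$.

Section 2 contains the inequality that replaces independence. Section 3 proves Theorem 1, and section 4 treats the two cases above. The matrix computations are collected in the appendices.

## 2 Reduction to the first pivots

Until section 3.3 we assume that the $a_i$ are positive and distinct. For a positive definite matrix $H$ with upper left $k\times k$ corners $H_k$, define the logarithmic *pivots*

$$x_k(H)=\ln\det H_k-\ln\det H_{k-1},\qquad \det H_0=1.$$

Write $x_k=x_k(M^*M)$. The next lemma combines known facts and is derived in Appendix A.

**Lemma 4.** *The variable $\ln r_{\max}^2$ has the law of $\max_kx_k$. On the hyperplane $\sum_k x_k=\sum_i\ln a_i$, the vector $x$ has density*

$$p(x)=f(x)\,e^{-\sum_kkx_k},$$

*where $f$ is symmetric and log-concave.*

A single exceptional pivot can destroy the event $\{\max_kx_k\le t\}$. We therefore compare it with a stabler event, defined through the total excess

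$$\mathcal E_K(t)=\sum_{k\le K}(x_k-t)_+ .$$

**Proposition 5.** *For $t\in\mathbb R$, $h>0$ and positive integers $n,K$ with $4n\le K\le N$,*

$$\Pr\big(\max_kx_k\le t+5h\big)\ge e^{-6n-8n^2h}\Big[\Pr\big(\mathcal E_K(t)\le nh\big)-e^{2n+1/h-(K-2n)nh}\Big].$$

*Proof. Step 1: removing a small excess.* We show that, whenever $2n\le N$,

$$\Pr\big(\max_kx_k\le t+3h\big)\ge e^{-3n-2n^2h}\Pr\big(\mathcal E_N(t)\le nh\big).\tag{4}$$

If $\mathcal E_N(t)\le nh$, at most $n$ coordinates exceed $t+h$. This event is therefore covered by the events

$$\mathcal A_I=\{\mathcal E_N(t)\le nh,\ \ x_i\le t+h\text{ for } i\in I\},\qquad I\subset\{1,\dots,2n\},\ |I|=n.$$

There are at most $e^{2n}$ of them. Let $\psi$ be the identity on $(-\infty,t+2h]$, and let $\psi(t+2h+v)=t+2h+h(1-e^{-v/h})$ for $v\ge0$. For fixed $I$, set

$$x_k'=\psi(x_k)\quad(k\notin I),\qquad x_i'=x_i+\frac1n\sum_{k\notin I}\big(x_k-\psi(x_k)\big)\quad(i\in I).$$

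This is an injective $C^1$ map of the hyperplane to itself. Omitting one coordinate in $I$, we see that its Jacobian is $\prod_{k\notin I}\psi'(x_k)$. On $\mathcal A_I$ this is at least $e^{-n}$.

On $\mathcal A_I$ the total amount moved is at most $nh$. The raised coordinates therefore end at or below $t+2h$, and the lowered ones end in $[t+2h,t+3h]$.

Let $\chi$ be convex, with subgradient $c$ at $t+2h$. Then $\chi(x'_k)-\chi(x_k)\le c(x_k'-x_k)$ for every $k$. Summing shows that $x'$ is majorized by $x$, so $x'$ is a convex combination of permutations of $x$. By Lemma 4, $f(x')\ge f(x)$. Also $\sum_kk(x_k'-x_k)\le2n^2h$. The change of variables now gives

$$\Pr(\max_kx_k\le t+3h)\ge e^{-n-2n^2h}\Pr(\mathcal A_I),$$

and (4) follows.

*Step 2: the late pivots.* We show that

$$\Pr\Big(\mathcal E_K(t)\le nh,\ \sum_{k>K}(x_k-t-2h)_+>nh\Big)\le e^{2n+1/h-(K-2n)nh}.\tag{5}$$

On this event, let $I'$ consist of the indices $k>K$ with $x_k>t+2h$, keeping only $n$ of them if there are more. In both cases $\sum_{k\in I'}(x_k-t-h)\ge nh$. There is also a set $I\subset\{1,\dots,2n\}$ of the same size on which $x_i\le t+h$.

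Fix $I$ and $I'$, pair their elements in increasing order, and exchange the paired coordinates. This preserves $f$ and Lebesgue measure. It multiplies $p$ by

$$\exp\sum_{(i,k)}(k-i)(x_k-x_i)\ge\exp\Big((K-2n)nh+h\sum_{k\in I'}(k-K)\Big).$$

The configurations associated with $(I,I')$ thus have probability at most the inverse of the right side. There are at most $e^{2n}$ sets $I$, and the sum over $I'$ contributes at most $\prod_{j\ge1}(1+e^{-jh})\le e^{1/h}$. This proves (5).

To conclude, combine (5) with (4) applied to $t+2h$ and $2n$. ∎

From now on, for a fixed $T>0$, we write

$$K=\lfloor T/\delta\rfloor=o(N),\qquad u_k=(k-1)\delta,\qquad F_N(y)=-\delta\ln Q_N(e^{\delta y/2}).$$

**Corollary 6.** *Let $L>0$ and $\rho<\infty$. Suppose that $\liminf_N\delta\ln\Pr(\mathcal E_K(\delta y)\le L)\ge-\rho$ for every $T$. Then, for every $\eta>0$,*

$$\limsup_NF_N(y+5\eta)\le\rho+(6L+8L^2)/\eta.$$

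*Proof.* Take $h=\eta\delta$ and $n=\lceil L/h\rceil$ in Proposition 5. Choose $T$ so large that the subtracted term is at most $e^{-(\rho+1)/\delta}$. ∎

## 3 General case

We treat the first $m$ singular values separately, and let $m\to\infty$ after $N\to\infty$. Let $d$ be the number of spikes among $\alpha_1,\dots,\alpha_m$. If $d=0$, all terms involving spikes below are absent. Put

$$\sigma_m=\sum_{i\le m}\alpha_i,\qquad R(u)=X_u-\sum_{i\le d}\alpha_i(u)E_i .$$

Let $R_k$ have the law of $R(u_k)$, and let $\zeta_k$ be a standard complex Gaussian vector in $\mathbb C^d$, all independent for $k\le K$. With $\lambda_i=\alpha_i^{-1}+i\delta$, define

$$G_k=\mathrm{diag}(\lambda_1,\dots,\lambda_d)+\delta\sum_{j\le k}\zeta_j\zeta_j^*,\qquad Z_k=\ln\frac{\det G_k}{\det G_{k-1}}.$$

**Proposition 7** (proved in Appendix B)**.** *These variables can be coupled with the pivots so that, for every $\epsilon>0$,*

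$$\lim_{m\to\infty}\limsup_{N\to\infty}\ \delta\ln\Pr\Big(\sum_{k\le K}|x_k-\delta R_k-Z_k|>\epsilon\Big)=-\infty.$$

We compare $G_k$ with its diagonal. For $i\le d$, set

$$Y_{ik}=\frac1\delta\ln\frac{(G_k)_{ii}}{(G_{k-1})_{ii}},\qquad \bar Z_k=\delta\sum_{i\le d}Y_{ik},\qquad s_i=\delta\sum_{k\le K}\big(Y_{ik}-\alpha_i(u_k)\big).$$

Also set

$$\nu_i=\alpha_i^{-1}+T,\qquad J(s)=\sum_{i\le d}\nu_i(e^{s_i}-1-s_i).$$

**Lemma 8** (proved in Appendix C)**.** *Fix $m$, $T$ and $A>0$.*

*(a) There is a constant $c$ such that $\Pr(Z\in\mathcal B)\le c\,\delta^{-d^2}\Pr(\bar Z\in\mathcal B)$ for every Borel set $\mathcal B$ of vectors with coordinate sum at most $A$.*

*(b) Given $Y$ with $\sum_k\bar Z_k\le A$ and $\max Y_{ik}\le\delta^{-1/2}$, with conditional probability $1-o(1)$ one has $Z_k\le(1+o(1))\bar Z_k$ for all $k$. Both errors are uniform in such $Y$.*

*(c) The density of $Y$ with respect to the law of independent exponential variables of means $\alpha_i(u_k)$ is $\exp[-(J(s)+o(1))/\delta]$, uniformly on $\{\sum_k\bar Z_k\le A\}$.*

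Let $\Pr^*$ be the law under which the $Y_{ik}$ are these independent exponential variables, independent of the $R_k$. Put $\hat X_k=R_k+\sum_iY_{ik}$. Under $\Pr^*$, the pairs $\big(\hat X_k,(Y_{ik}-\alpha_i(u_k))_{i\le d}\big)$ are independent and distributed as $\big(X_{u_k},(\xi_i(u_k))_{i\le d}\big)$.

The factor $e^{-J/\delta}$ carries the dependence between the pivots, and it produces the infimum in (2). Indeed, for $\theta_i\le\nu_i$,

$$\Gamma_T(\theta):=\sup_s\big(-\theta\cdot s-J(s)\big)=\sum_{i\le d}\Big[(\nu_i-\theta_i)\ln\Big(1-\frac{\theta_i}{\nu_i}\Big)+\theta_i\Big]=\int_T^\infty\ln\mathbb E\,e^{\theta\cdot\xi(u)}du.\tag{6}$$

The last equality follows by differentiating in $T$. When all $\theta_i<\nu_i$, the supremum is attained at $s=-\nabla\Gamma_T(\theta)$.

We need three facts about the integrand in (2).

- **Domination.** For $u\le T$,
$$\sum_{i\le d}|\xi_i(u)|\le(X_u-y)_++y+\sigma_m-R(T).\tag{7}$$
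Moreover $\mathbb E\,e^{-cR(T)}<\infty$ for all $c>0$, since $\mathbb E\,e^{-c(E_i-1)}\le e^{c^2/2}$. As $X_u$ has no atoms, $\mathbb E[e^{\theta\cdot\xi(u)};X_u\le y]$ and its $\theta$-derivatives are finite and continuous in $(u,\theta)$.
- **Large $u$.** For $u\ge2\|\theta\|_\infty$ the integrand is at most $\|\theta\|_2^2/u^2$. So $\Lambda_y(\theta)$ is well defined in $[-\infty,\infty)$.
- **Positivity.** One has $\Pr(X_u\le y)>0$ exactly when $y>y_\alpha$. Only sufficiency for $\gamma=0$ needs comment. Choose $j$ with $-\sigma_j<y$ and make $E_1,\dots,E_j$ small. The rest of the series has non-positive mean, so it is non-positive with positive probability.

### 3.1 Upper bound on $Q_N$

Fix $\theta$, numbers $b,T>\|\theta\|_\infty$, and $\epsilon,\omega>0$. Take $m$ large enough to cover the support of $\theta$ and to make the probability in Proposition 7 at most $e^{-\omega/\delta}$ for large $N$.

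Since $G_0\ge1$, we have $\sum_kZ_k\le\delta\sum_k|\zeta_k|^2$. For $A$ large, this exceeds $A$ with probability at most $e^{-\omega/\delta}$. Apply Lemma 8(a) conditionally on the $R_k$, and then Lemma 8(c). We get

$$Q_N(e^{\delta y/2})\le e^{o(1/\delta)}\,\mathbb E^*\Big[e^{-J(s)/\delta};\ \delta\sum_k(\hat X_k-y)_+\le\epsilon\Big]+2e^{-\omega/\delta}.$$

Now use $-J(s)\le\theta\cdot s+\Gamma_T(\theta)$, and bound the indicator by $\exp(b\epsilon/\delta-b\sum_k(\hat X_k-y)_+)$. The expectation factorizes over $k$. By (7), the resulting Riemann sum has a continuous integrand, which does not depend on $m$. Letting $\omega\to\infty$ and $\epsilon\to0$,

$$\limsup_N\big(-F_N(y)\big)\le\Gamma_T(\theta)+\int_0^T\ln\mathbb E\,e^{\theta\cdot\xi(u)-b(X_u-y)_+}du.$$

Let $b\to\infty$, using monotone convergence, and then $T\to\infty$. The right side tends to $\Lambda_y(\theta)$. Hence

$$\liminf_NF_N(y)\ge\phi_\alpha(y).\tag{8}$$

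For $y\le y_\alpha$ the right side is $+\infty$, as $\theta=0$ shows.

### 3.2 Lower bound on $Q_N$

Fix $y>y_\alpha$.

*Finiteness of $\phi_\alpha$.* Take $y'\in(y_\alpha,y)$. The description of $X_u$ as a tilt gives

$$L(y):=\int_0^\infty\mathbb E(X_u-y)_+\,du\le\int_0^\infty\frac{e^{-uy}\,\mathbb E(X_0-y)_+}{e^{-uy'}\Pr(X_0\le y')}\,du=\frac{\mathbb E(X_0-y)_+}{(y-y')\Pr(X_0\le y')}.\tag{9}$$

Under $\Pr^*$, we have $\max Y_{ik}\le\delta^{-1/2}$ with probability tending to one. By Chebyshev's inequality, in probability,

$$s\to0,\qquad \delta\sum_k(\hat X_k-y)_+\to\int_0^T\mathbb E(X_u-y)_+\,du<L(y).$$

Since $J(0)=0$, Lemma 8(b, c) and Proposition 7 give $\Pr(\mathcal E_K(\delta y)\le L(y))\ge e^{-o(1/\delta)}$ for every $T$. Corollary 6 and (8) then yield

$$\phi_\alpha(y+5\eta)\le\big(6L(y)+8L(y)^2\big)/\eta\qquad(\eta>0).\tag{10}$$

Thus $\phi_\alpha$ is finite on $(y_\alpha,\infty)$.

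*The sharp bound.* Fix $T$ and $m$. For $\theta\in\mathbb R^d$, let $\Lambda^T(\theta)$ be the integral in (2) restricted to $[0,T]$. It is finite, convex and $C^1$.

The function $\Gamma_T$ grows superlinearly as $\theta_i\to-\infty$ and has infinite slope at $\theta_i=\nu_i$. So $\Lambda^T+\Gamma_T$ attains its minimum at a point $\theta^*$ with all $\theta_i^*<\nu_i$. There,

$$s^*:=\nabla\Lambda^T(\theta^*)=-\nabla\Gamma_T(\theta^*).$$

Reweight $\Pr^*$ by $e^{\theta^*\cdot s/\delta}\,\mathbf 1\{\hat X_k\le y\text{ for all }k\}$. The normalizing constant is $\exp[(\Lambda^T(\theta^*)+o(1))/\delta]$. Under the new law different $k$ are still independent, and by (7) the $Y_{ik}$ have uniformly bounded exponential moments. The mean of $s$ tends to $s^*$. Hence, for some $\epsilon_N\to0$, the event

$$\mathcal A=\big\{\hat X_k\le y\text{ for all }k,\ \ |s-s^*|\le\epsilon_N,\ \ \max Y_{ik}\le\delta^{-1/2}\big\}$$

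has probability tending to one under the new law. Returning to the original law with Lemma 8(c), and using (6),

$$\liminf_N\delta\ln\Pr(\mathcal A)\ge\Lambda^T(\theta^*)-\theta^*\cdot s^*-J(s^*)=\Lambda^T(\theta^*)+\Gamma_T(\theta^*)\ge\Lambda_y(\theta^*)\ge-\phi_\alpha(y).$$

Given $\mathcal A$, Lemma 8(b) shows that $\sum_k(\delta R_k+Z_k-\delta y)_+=o(1)$ with probability $1-o(1)$. The bound $-\phi_\alpha(y)$ is finite and does not depend on $m$. Proposition 7 therefore gives the hypothesis of Corollary 6, with $\rho=\phi_\alpha(y)$ and any $L>0$. Letting $L\to0$,

$$\limsup_NF_N(y+5\eta)\le\phi_\alpha(y)\qquad(\eta>0).\tag{11}$$

### 3.3 End of the proof of Theorem 1

The function $\phi_\alpha$ is non-increasing, and $\phi_\alpha(y)\ge-\Lambda_y(0)>0$. By (8) and (11), $F_N\to\phi_\alpha$ at each continuity point in $(y_\alpha,\infty)$.

Since $p$ is log-concave, each $F_N$ is convex by Prékopa's theorem [14]. So $\limsup_NF_N$ is finite and convex on $(y_\alpha,\infty)$, hence continuous. It agrees with the monotone function $\phi_\alpha$ on a dense set, so the two agree on the whole interval. The convergence follows at every point, and it is locally uniform by monotonicity. If $y_\alpha$ is finite, then $\phi_\alpha(y)\ge-\Lambda_y(0)\to\infty$ as $y\downarrow y_\alpha$.

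Suppose now that the $a_i$ are not positive and distinct. The spectral radius is uniformly continuous on compact sets of matrices. We can therefore perturb the $a_i$ to positive distinct numbers of mean one, changing $r_{\max}$ by at most $\delta^2$ for all $U,V$, changing $S$ by a factor $1+o(1)$, and keeping $\alpha$. The continuity just established transfers the limit to the original sequence.

To realize a given $\alpha$ and a given sequence $1/N\ll\delta_N\ll1$, choose integers $q\to\infty$ with $q\delta_N\to0$. Let $c\in\mathbb R^N$ have the entries $\alpha_1,\dots,\alpha_q$, then $q$ entries $\gamma/\sqrt q$, and then zeros. Its mean satisfies $0\le N\bar c\le\sqrt{2q}$. The numbers $1+N\delta_N(c_i-\bar c)$ are eventually positive and have mean one. Once ordered, they satisfy (A) with $S\sim N\delta_N$. ∎

## 4 Spiked and Ginibre-like cases

### 4.1 Proof of Theorem 3

(i) The conditional probability $\Pr(X_u\le y\mid E_1)$ is a non-increasing and non-constant function of $E_1$. Chebyshev's association inequality gives $\mathbb E[\xi_1(u)\mid X_u\le y]<0$. For $0<\theta\le\frac12$ it also gives

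$$\theta^{-1}\ln\mathbb E\big[e^{\theta\xi_1(u)}\mid X_u\le y\big]\le\theta^{-1}\ln\mathbb E\,e^{\theta\xi_1(u)}\le\alpha_1(u)^2.$$

The right side is integrable in $u$. The left side decreases to $\mathbb E[\xi_1(u)\mid X_u\le y]$ as $\theta\downarrow0$. Since $\Lambda_y(0)$ is finite, monotone convergence shows that $\Lambda_y(\theta,0,\dots)<\Lambda_y(0)$ for small $\theta>0$.

(ii) We have $\mathbb E\,e^{cX_0}<\infty$ for $0<c<1/\alpha_1$. So (9) and (10) give $\phi_\alpha(y)=O(e^{-cy})$. Conversely, $X_u$ decreases with $u$. For each $\epsilon>0$ and large $y$, we get

$$\phi_\alpha(y)\ge\int_0^\infty\Pr(X_u>y)\,du\ge\epsilon\Pr(X_\epsilon>y)\ge c_\epsilon\,e^{-(1/\alpha_1+\epsilon)y},$$

where the last step uses the tail of $\alpha_1(\epsilon)E_1$.

(iii) Put $t=1+y$ and $\ell(v)=\ln\int_0^te^{-vs}ds$. Here $X_u+1$ is exponential with rate $v=1+u$, so

$$\Lambda_y(\theta)=\int_1^\infty\Big[\ell(v-\theta)+\ln v-\frac\theta v\Big]dv,\qquad \Lambda_y(0)=-\frac{\mathrm{Li}_2(e^{-t})}t,\qquad \Lambda_y'(\theta)=\ell(1-\theta).$$

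The function $\ell$ has negative derivative and a single zero, which is $\mu$. The minimum is therefore at $\theta=1-\mu$, and

$$\phi_\alpha(y)=\frac{\mathrm{Li}_2(e^{-t})}t-\int_\mu^1\ell(v)\,dv.$$

For $t>1$ we have $\mu\in(0,1)$ and $e^{-\mu t}=1-\mu$. Integration gives

$$\phi_\alpha(y)=\frac{\mathrm{Li}_2(1-\mu)}t-1+\mu-\mu\ln\mu.$$

Euler's identity $\mathrm{Li}_2(\mu)+\mathrm{Li}_2(1-\mu)=\pi^2/6-\ln\mu\,\ln(1-\mu)$ turns this into (3). Both sides of (3) are real-analytic in $t>0$, so the formula holds on the whole range. ∎

### 4.2 Proof of Theorem 2, and an application

If $a_1/S\to0$, then (A) holds with $\alpha=0$. In this case $X_u=g-u$ and $\xi=0$, so $\phi_0(\sqrt2\,y)=\sqrt2\,\phi_I(y)$. Since $2\ln(1+y\Delta_N)=\delta(\sqrt2\,y+o(1))$, Theorem 1 gives (1).

Otherwise (A) holds along a subsequence with $\alpha_1>0$. Along it, the left side of (1) tends to $\phi_\alpha(\sqrt2\,y)/\sqrt2$ for all large $y$. By Theorem 3(ii) this function has an exponential right tail, whereas $\ln\phi_I(y)\sim-y^2$. So (1) fails. ∎

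As an application, let $M=(U_1+\dots+U_q)/\sqrt q$ for a fixed number $q\ge2$ of independent Haar unitaries. This matrix is isotropic, and $a_1\le q$. The moments $N^{-1}\mathrm{tr}(M^*M)^j$ have expectations $1$ and $2-1/q$ for $j=1,2$. They are $O(N^{-1/2})$-Lipschitz in Hilbert–Schmidt norm.

An $L$-Lipschitz function on $\mathrm U(N)^q$ deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2/L^2}$ [17]. Both moments are thus within $N^{-2/3}$ of their means, except with probability $O(e^{-c'N^{2/3}})$. This is negligible at speed $\sqrt N$.

Theorem 2 applies, locally uniformly in $y$, along every sequence of singular values in the good event. It therefore applies uniformly over that event. Hence (1) holds for $M$, with $r_{\rm edge}=1$ and $\Delta_N=\sqrt{(1-1/q)/(2N)}$.

## 5 Conclusion

Under (H), the IDF of [1] does not require independent moduli. It holds exactly when no single $a_i$ carries a non-vanishing fraction of $\sum_i(a_i-1)^2$. Otherwise the dependence between the pivots changes the exponential rate, and (2) lists all the possibilities on the scale $\delta$.

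We have not treated bounded $S$, which includes the Weibull class of [1]. Small relative size of the $a_i-1$ is not sufficient there. If $N$ is even and $a_i=1\pm N^{-1/2}$ in equal numbers, then $S=1$ and $\max_i|a_i-1|/S\to0$. Yet $r_{\max}^2\ge(\prod_ia_i)^{1/N}=\sqrt{1-1/N}$, so $Q_N(e^{\delta y/2})$ eventually vanishes for each $y<-\frac12$. It would be interesting to extend (2) to this range.

## Appendix A. Derivation of the pivot formula for $Q_N(w)$

We prove Lemma 4. Its first assertion is implicit in the formulas of Kieburg and Kösters [10, section 2.1].

Suppose first that $M$ has an isotropic density $F$. Let $\mathcal G(t)=\int F(\mathrm{diag}(\sqrt t)+\mathsf T)\,d\mathsf T$, where $\mathsf T$ runs over the strictly upper triangular matrices. By the Schur decomposition, the eigenvalues in random order have density proportional to

$$\prod_{i<j}|z_i-z_j|^2\ \mathcal G(|z_1|^2,\dots,|z_N|^2),$$

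and $\mathcal G$ is symmetric. After integration over the angles, the squared moduli have density proportional to $\mathrm{per}(t_j^{k-1})\,\mathcal G(t)$.

By the QR decomposition, the variables $t_k=e^{x_k}$ have density proportional to $\prod_kt_k^{N-k}\,\mathcal G(t)$. Its symmetrization is the previous density, so the two maxima have the same law. For fixed singular values, add $\epsilon$ times an independent Ginibre matrix and let $\epsilon\to0$.

For the second assertion we use Baryshnikov's theorem [13]. It states that the eigenvalues of the corners of $V^*\mathrm{diag}(a)V$ are uniformly distributed on the polytope of interlacing arrays with top row $a$.

Taking logarithms maps this polytope onto the one with top row $\ln a$. The new density is proportional to $\prod_{k<N}\det H_k=e^{\sum_k(N-k)x_k}$, and the $x_k$ are the differences of consecutive row sums. So $f$ is proportional to the density of these differences under the uniform measure.

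By [13] again, this is the density of the diagonal of $V^*\mathrm{diag}(\ln a)V$, which is symmetric. It is log-concave because it is a linear image of the uniform measure on a convex body [14], an argument that appears in [15]. We take the version that is continuous on the interior of its support and zero elsewhere. ∎

## Appendix B. The first pivots: large $N$ analysis

We prove Proposition 7. For variables $\mathcal Z\ge0$ depending on $N$ and $m$, write:

- $\mathcal Z=o_e(1)$ if $\lim_m\limsup_N\delta\ln\Pr(\mathcal Z>\epsilon)=-\infty$ for every $\epsilon>0$;
- $\mathcal Z=O_e(c_m)$ if $\lim_{A\to\infty}\limsup_m\limsup_N\delta\ln\Pr(\mathcal Z>Ac_m)=-\infty$.

These symbols obey the usual rules for sums and products. A term $O_e(c_m)$ is $o_e(1)$ if $c_m\to0$. It also becomes $o_e(1)$ when multiplied by a deterministic factor that tends to zero with $N$ at fixed $m$.

For adapted $\mathcal Z_k\ge0$ and a constant $c_0\ge1$, Markov's inequality gives

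$$\mathbb E[e^{\mathcal Z_k/c}\mid\mathcal F_{k-1}]\le c_0\text{ for all }k\quad\Longrightarrow\quad\Pr\Big(\delta\sum_{k\le K}\mathcal Z_k>Ac\Big)\le e^{-(A-T\ln c_0)/\delta}.\tag{B.1}$$

If $\mathbf v$ is uniform on the unit sphere of $\mathbb C^n$, $B$ is Hermitian and $|t|\,\|B\|\le\frac12$, then

$$\mathbb E\exp\big[t(n\,\mathbf v^*B\mathbf v-\mathrm{tr}B)\big]\le\exp(t^2\,\mathrm{tr}B^2).\tag{B.2}$$

Indeed, by Jensen's inequality the left side can only increase when $\sqrt n\,\mathbf v$ is replaced by a standard Gaussian vector. One then uses $-v-\ln(1-v)\le v^2$ for $|v|\le\frac12$.

Put $\kappa=\alpha_{m+1}+1/m$. Since $\alpha_{m+1}\alpha_i\le\alpha_i^2$ for $i\le m$, dominated convergence gives $\alpha_{m+1}\sigma_m\to0$. Also $\sigma_m\le\sqrt m$. Therefore

$$\kappa(1+\sigma_m)\to0\qquad(m\to\infty).\tag{B.3}$$

### B.1 The matrix without its first $m$ singular values

Let $C$ be unitarily invariant, of size $N-m$, with eigenvalues $a_{m+1},\dots,a_N$. For large $N$, $\|C-1\|\le\kappa S$. Apply (B.2) with $t=\pm1/(2\kappa S)$ at the points of a $\frac14$-net of the unit sphere of $\mathbb C^K$, of cardinality at most $9^{2K}$. This gives

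$$\|C_K-1\|=O_e(\kappa).\tag{B.4}$$

In pathwise estimates we may therefore assume $\|C_K-1\|\le\frac14$.

Let $1+B_k$ be the Schur complement of $C_k$ in $C$. It has size $n_k=N-m-k$, and $n_k\sim N$ uniformly for $k\le K$. Define

$$\beta_k=(B_{k-1})_{11},\quad\beta_k'=(B_{k-1}^2)_{11},\quad\tau_k=\frac{\mathrm{tr}B_k}S,\quad\tau_k'=\frac{\mathrm{tr}B_k^2}{S^2}.$$

Then $x_k(C)=\ln(1+\beta_k)$ and $|\beta_k|\le\|C_K-1\|$. As $N\to\infty$, $\tau_0\to-\sigma_m$ and $\tau_0'\to\gamma^2+\sum_{i>m}\alpha_i^2$.

Since $(1+B_k)^{-1}$ is a corner of $(1+B_{k-1})^{-1}$, consecutive spectra interlace. Hence $\|B_k\|\le\kappa S$ and $\tau_k'\le\tau_{k-1}'\le1$.

Write $B_{k-1}=\begin{pmatrix}\beta_k&\mathbf c^*\\ \mathbf c&\tilde B\end{pmatrix}$. Then $B_k=\tilde B-\mathbf c\mathbf c^*/(1+\beta_k)$ and $\beta_k'=\beta_k^2+|\mathbf c|^2$. Taking traces of these matrices and of their squares,

$$\tau_{k-1}-\tau_k=\frac{\beta_k+\beta_k'}{S(1+\beta_k)},\qquad\tau_{k-1}'-\tau_k'\le\Big(\frac2S+\frac{2\kappa}{1+\beta_k}\Big)\frac{\beta_k'}S.\tag{B.5}$$

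Let $\mathcal F_k$ be generated by $\beta_j$, $\beta_j'$ and the spectrum of $B_j$, for $j\le k$. Conjugating $C$ by a unitary acting on the last $n_k$ coordinates preserves these data. So $B_k$ is unitarily invariant given $\mathcal F_k$. Define $W_k$ and $W_k'$ by

$$\beta_k=\frac S{n_{k-1}}(\tau_{k-1}+W_k),\qquad\frac{\beta_k'}S=\frac S{n_{k-1}}(\tau_{k-1}'+W_k').\tag{B.6}$$

By (B.2), given $\mathcal F_{k-1}$, both $W_k$ and $W_k'/\kappa$ have moment generating function at most $e^{t^2}$ for $|t|\le1/(2\kappa)$. By (B.1),

$$\delta\sum_k|W_k|=O_e(1),\qquad\delta\sum_k|W_k'|=O_e(\kappa).$$

It follows that $\sum_k\beta_k'/S=O_e(1)$. Then (B.5) gives $\max_k|\tau_k'-\gamma^2|=o_e(1)$.

Put $\tau^*=\max_{k\le K}|\tau_k|$. From (B.5) and (B.6),

$$\sum_k|\beta_k|\le2T\tau^*+2\delta\sum_k|W_k|,\qquad\tau^*\le|\tau_0|+\frac2S\sum_k(|\beta_k|+\beta_k').$$

Since $S\to\infty$, both $\tau^*$ and $\sum_k|\beta_k|$ are $O_e(1+\sigma_m)$. Summing the first identity in (B.5) now gives

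$$\max_k|\tau_{k-1}+\sigma_m+\gamma^2u_k|=o_e(1).$$

Also $\sum_k|\ln(1+\beta_k)-\beta_k|\le\sum_k\beta_k^2=o_e(1)$, by (B.3) and (B.4).

It remains to couple the $W_k$ with Gaussian variables. Given $\mathcal F_{k-1}$, the variable $W_k$ has the law of $n\sum_i\mu_i(E_i-1)/\sum_iE_i$. Here $n=n_{k-1}$, and the $\mu_i$ are the centred eigenvalues of $B_{k-1}/S$. They satisfy

$$|\mu_i|\le2\kappa,\qquad w_k^2:=\sum_i\mu_i^2=\tau_{k-1}'-\tau_{k-1}^2/n\le1.$$

This law is continuous. The conditional quantile transform therefore produces independent standard Gaussians $g_k$.

We claim that, for each fixed $t>0$,

$$\mathbb E\big[e^{t|W_k-w_kg_k|}\mid\mathcal F_{k-1}\big]\le2$$

once $m$ and then $N$ are large enough. If not, there is a sequence of such laws violating the bound, with $\kappa\to0$, $n\to\infty$ and $w_k\to w$. By Lindeberg's theorem they converge to the law of $wg$. Under the quantile coupling the convergence is almost sure. The bound on the moment generating function gives uniform integrability, so the expectation tends to one, a contradiction.

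By (B.1), $\delta\sum_k|W_k-w_kg_k|=o_e(1)$. Moreover $\max_k|w_k-\gamma|=o_e(1)$ and $\delta\sum_k|g_k|=O_e(1)$. Altogether,

$$\sum_k\big|x_k(C)-\delta(\gamma g_k-\gamma^2u_k-\sigma_m)\big|=o_e(1).$$

To obtain $R_k$, add to $\gamma g_k-\gamma^2u_k-\sigma_m$ an independent copy of $\sum_{i>m}(\alpha_i(u_k)E_i-\alpha_i)$. Put $\epsilon_m^2=\sum_{i>m}\alpha_i^2$. If $\epsilon_m=0$, the added term vanishes. Otherwise its mean has modulus at most $T\epsilon_m^2$, and its centred moment generating function at $\pm1/(2\epsilon_m)$ is at most $e^{1/4}$. A last use of (B.1) gives

$$\sum_k|x_k(C)-\delta R_k|=o_e(1).\tag{B.7}$$

### B.2 Restoring the first $m$ singular values

For matrices $H,H'\ge\frac12$ of the same size, the trace norm controls the pivots:

$$\sum_k|x_k(H)-x_k(H')|\le2\|H-H'\|_1.\tag{B.8}$$

To see this, note that $e^{x_k(H)}=\min\{\mathbf v^*H_k\mathbf v:\mathbf v_k=1\}$ is monotone in $H$. The matrix $H''=H+(H'-H)_+$ dominates both $H$ and $H'$, and

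$$\sum_k\big(x_k(H'')-x_k(H)\big)=\ln\frac{\det H''}{\det H}\le2\,\mathrm{tr}(H'-H)_+ .$$

Adding the corresponding bound for $H'$ gives (B.8).

Now let $H=M^*M$. Realize its first $m$ eigenvectors as the columns of $\Xi(\Xi^*\Xi)^{-1/2}$, where $\Xi$ is an $N\times m$ standard complex Gaussian matrix. Let $\Xi_K$ consist of the first $K$ rows of $\Xi$, and put

$$P=\Xi_K(\Xi^*\Xi)^{-1/2},\qquad\Pi=(1-PP^*)^{1/2}.$$

Given $\Xi$, the first $K$ rows of the matrix of remaining eigenvectors have Gram matrix $\Pi^2$. Their law is invariant under right multiplication by $\mathrm U(N-m)$. Hence we can write

$$H_K=\Pi C_K\Pi+P\,\mathrm{diag}(a_1,\dots,a_m)P^*,$$

with $C$ as in B.1 and independent of $\Xi$.

Let $D=\mathrm{diag}(\lambda_1^{-1},\dots,\lambda_d^{-1},0,\dots,0)$ and $\Theta=\delta\,\Xi_KD\,\Xi_K^*$. By (B.1),

$$\delta\,\mathrm{tr}\,\Xi_K\Xi_K^*=O_e(m),\qquad\mathrm{tr}\,\Theta=O_e(1+\sigma_m).$$

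For fixed $m$, Bernstein's inequality gives $\|\Xi^*\Xi/N-1\|\le S^{-1/3}$ except with probability $O(e^{-cS^{1/3}/\delta})$. This exceptional event is negligible. The following three quantities are then $o_e(1)$.

1. $\|\Pi C_K\Pi-C_K\|_1$, because it is at most $2\|C_K\|\,\mathrm{tr}PP^*$, and $\mathrm{tr}PP^*\le(2/S)\,\delta\,\mathrm{tr}\,\Xi_K\Xi_K^*$.
2. $\|P\,\mathrm{diag}(a_1,\dots,a_m)P^*-\Theta\|_1$, because $\mathrm{diag}(a_1,\dots,a_m)/S-D\to0$.
3. $\|C_K^{1/2}\Theta C_K^{1/2}-\Theta\|_1$, because it is $O_e(\kappa(1+\sigma_m))$.

By (B.8), we may replace $H_K$ by $C_K^{1/2}(1+\Theta)C_K^{1/2}$.

Write $C_K^{1/2}=\mathsf LO$, with $\mathsf L$ lower triangular and $O$ unitary. The matrix becomes $\mathsf L(1+O\Theta O^*)\mathsf L^*$, whose pivots are

$$x_k(C)+x_k(1+O\Theta O^*).$$

The matrix $O\Xi_K$ is standard Gaussian and independent of $C$. Let $\zeta_k^*$ consist of the first $d$ entries of its $k$-th row. The identity $\det(1+AB)=\det(1+BA)$ gives $x_k(1+O\Theta O^*)=Z_k$. Together with (B.7), this proves Proposition 7. ∎

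## Appendix C. The contribution of the spikes

We prove Lemma 8. The diagonal entries $\ell_i(k)=(G_k)_{ii}$ are independent random walks. They start at $\lambda_i$ and have exponential steps of mean $\delta$.

(a) Write $\mathrm{Vdm}(\mu)=\prod_{i<j}(\mu_j-\mu_i)$. By unitary invariance of $\zeta_k$, the ordered eigenvalues $\mu(k)$ of $G_k$ form a Markov chain. The standard formula for a Gaussian rank-one perturbation [16] gives its transition density:

$$\delta^{-d}\,\frac{\mathrm{Vdm}(\mu')}{\mathrm{Vdm}(\mu)}\,e^{-\sum_i(\mu_i'-\mu_i)/\delta}\ \mathbf 1\{\mu_1<\mu_1'<\dots<\mu_d<\mu_d'\}.$$

The Vandermonde factors telescope along a path. Keep only the constraints $\mu_i<\mu_i'$. The path density is then at most $\mathrm{Vdm}(\mu(K))/\mathrm{Vdm}(\lambda)$ times that of the walks $\ell_i$.

The denominator is at least $\delta^{d^2}$, since the $\lambda_i$ are $\delta$-separated. If $\sum_kZ_k\le A$, then $\mu_i(K)\le\lambda_ie^A$, so the numerator is bounded. Finally, $Z$ is the same function of the path $\mu$ as $\bar Z$ is of the path $\ell$.

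(b) Conditioning on $Y$ fixes the moduli $|\zeta_{ki}|$ and leaves the phases independent and uniform. The hypotheses give

$$\delta|\zeta_{ki}|^2=\ell_i(k-1)(e^{\delta Y_{ik}}-1)=O(\delta^{1/2}),\qquad\delta\sum_k|\zeta_{ki}|^2=O(1).$$

Each off-diagonal entry of $G_k$ is thus a martingale with final variance $O(\delta^{1/2})$. By Doob's inequality, they all stay below $\delta^{1/5}$ in modulus with probability $1-o(1)$. As $\ell_i\ge1$, on this event

$$Z_k\le\delta\,\zeta_k^*G_{k-1}^{-1}\zeta_k\le(1+o(1))\sum_i(e^{\delta Y_{ik}}-1)\le(1+o(1))\bar Z_k .$$

(c) For fixed $i$, a triangular change of variables shows that $(Y_{ik})_{k\le K}$ has density

$$e^{-(\ell_i(K)-\lambda_i)/\delta}\prod_k\ell_i(k),\qquad\ell_i(k)=\lambda_i\exp\Big(\delta\sum_{j\le k}Y_{ij}\Big).$$

Divide by $\prod_k(\alpha_i^{-1}+u_k)e^{-(\alpha_i^{-1}+u_k)Y_{ik}}$, and put $\Sigma=\delta\sum_kY_{ik}$. The logarithm of the ratio, multiplied by $\delta$, equals

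$$(\alpha_i^{-1}+K\delta)\Sigma-\lambda_i(e^\Sigma-1)-\delta\sum_k\ln\frac{\alpha_i^{-1}+u_k}{\lambda_i}.$$

Here $\Sigma=s_i+\ln(1+\alpha_iT)+o(1)$, and the final Riemann sum tends to $\nu_i\ln(1+\alpha_iT)-T$. The expression is therefore $-\nu_i(e^{s_i}-1-s_i)+o(1)$, uniformly for $0\le\Sigma\le A$. Summing over $i$ finishes the proof. ∎
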